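# A Geometric-Mean Law for Communication in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-projection methods such as MAPO let federated clients exchange only a few scalars per round. MAPO's guarantee pays for this with proportionally more rounds, so it leaves open how much communication training requires. We answer this question for convex global losses in terms of two quantities. The *intrinsic dimension* $K$ is the dimension at which a random subspace contains a good model. The *sharpness* $D$ measures how little Gaussian weight noise a good model tolerates. A one-scalar-per-round projection method needs $\tilde O(\sqrt{KD})$ bits per client, with no smoothness or client-similarity assumption. For $K\le D\le K^{5/3-\xi}$ and any fixed $\xi>0$, we prove a matching lower bound for **all interactive protocols**, whatever their local computation or encoding. In particular, minimizing the average of two quadratics in dimension $n$ takes $\tilde\Omega(n\sqrt\kappa)$ bits when the average has condition number $\kappa\le n^{2/3-\xi}$.

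## 1 Introduction

In Federated Learning (FL), $M$ clients minimize $\mathcal L=\frac1M\sum_j\mathcal L^j$ over models $W\in\mathbb R^d$, and communication is often the main cost. Model-Agnostic Projection Optimization (MAPO; Anonymous, 2026) sends $k$ coefficients per round and regenerates its reconstruction vector from a shared seed. It is motivated by the observation that models can be trained in small random subspaces (Li et al., 2018), and its experiments show large savings.

**Challenges.** Three issues separate these experiments from a theory.

(i) MAPO's convergence bound multiplies the number of rounds by $d/k$. This cancels the saving per round, and the intrinsic dimension plays no role in it.

(ii) A random subspace may contain a good model and still be hard to search. Restricting the loss to it can worsen the conditioning by a factor that grows with $d$.

(iii) Clients can solve local problems exactly, learn their subspaces, or use nonlinear codes. Lower bounds for gradient methods do not limit such protocols.

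This leads to our question: *How many bits does federated training require, and can any protocol do better than seeded random projections?*

**Key Ideas.**

(i) One frozen subspace of dimension $O(K)$ contains a good model of essentially the original sharpness.

(ii) Gaussian smoothing with an *exponentially distributed variance* bounds the Hessian trace by a multiple of the current excess loss. Smoothing commutes with averaging, so clients can perform it locally. Fresh directions inside the frozen subspace can then be accelerated.

(iii) Removing the top $\delta n$ eigenvectors of a sum of two random projections lowers its top eigenvalue by about $\delta^{2/3}$. We show that removing a subspace of the same dimension, chosen using $B$ bits, lowers it by only $O(B/n^2+\delta)$ on average. An overly cheap optimizer would contradict this.

**Summary of Contributions.**

- We give a protocol using $\tilde O(\sqrt{KD})$ bits per client for every convex global loss (Theorem 4.2).
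- We prove an $\tilde\Omega(n\sqrt\kappa)$ lower bound for unrestricted protocols (Theorem 5.2).
- We conclude that $\sqrt{KD}$ is the minimax communication cost, up to logarithms, over a polynomial range of parameters (Corollary 5.3).

## 2 Background and Related Work

### 2.1 Frozen subspace vs. fresh subspace

Li et al. (2018) measured intrinsic dimension by training in frozen subspaces. Larsen et al. (2022) explained the threshold through Gordon's escape theorem. Lacotte & Pilanci (2020) bounded subspace approximation errors by widths of dual cones. We use the same geometry to control the cost of *finding* a solution.

Fresh subspaces were studied empirically by Gressmann et al. (2020). Guarantees in terms of the Hessian trace appear in Yue et al. (2023) and Akiyama (2026). Our accelerated recursion follows Nesterov & Spokoiny (2017) and Omiya et al. (2026). Randomized smoothing is standard (Duchi et al., 2012; Scaman et al., 2018), and Lobanov (2026) studies acceleration when curvature grows with the excess loss. Here the smoothing creates such a curvature bound, for the whole trace.

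### 2.2 Restricted algorithms vs. arbitrary protocols

The classical bound for arbitrary protocols is of order $d\log(1/\varepsilon)$ (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021), the cost of describing the answer. Bounds involving $\sqrt\kappa$ restrict the local operations or the compressors (Arjevani & Shamir, 2015; He et al., 2023). Bounds of order $d^2$ are known for exact solutions (Vempala et al., 2020) and for one-way communication (Dagan et al., 2019). To our knowledge, the product $d\sqrt\kappa$ has not been established for arbitrary protocols.

The closest earlier argument is that of Braverman et al. (2020). They reduce an eigenvalue problem to regression and use the part of a random matrix that matrix–vector queries leave unexplored. Arbitrary messages leave no such part, and we replace it by a transport coupling. Our reduction also uses shift-and-invert, as in Garber et al. (2017), and randomized subspace iteration (Halko et al., 2011).

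Table 1: Communication per client for excess loss $O(\varepsilon)$, up to logarithms. Here $R$ bounds the norm of a minimizer, and the ratios involving $\varepsilon$ are at least one.

| Global loss | Earlier bound | This paper |
|---|---|---|
| $G$-Lipschitz | $dGR/\varepsilon$ (Scaman et al., 2018) | $KGR/\varepsilon$ |
| $\beta$-smooth | $d\sqrt{\beta R^2/\varepsilon}$ (Nesterov & Spokoiny, 2017) | $K\sqrt{\beta R^2/\varepsilon}$ |
| Hessian dominated by a matrix of trace $\tau$ | $\tau R^2/\varepsilon$ (Yue et al., 2023); $\sqrt{d\tau R^2/\varepsilon}$ (Omiya et al., 2026) | $\sqrt{K\tau R^2/\varepsilon}$ |

In the last row one can take $K=O(\min\{d,\tau R^2/\varepsilon\})$, so our bound contains both earlier ones. For quadratics, Yue et al. also state a bound using the whole spectrum, which can be smaller for particular spectra.

## 3 Smoothed Projection Optimization

We place the initialization at $0$. Throughout, $\zeta$ is a standard Gaussian vector of the appropriate dimension, $\mathcal L^*=\inf\mathcal L$, and
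$$C=\{W:\mathcal L(W)\le\mathcal L^*+\varepsilon\},\qquad R=\operatorname{dist}(0,C).$$

**Definition 3.1.** *At level $\varepsilon$, the loss has **intrinsic dimension** at most $K$ if the span of $K$ independent standard Gaussian vectors meets $C$ with probability at least $1/2$. It has **sharpness** at most $D$ if some $u\in\mathbb R^d$ and $\sigma>0$ satisfy*
$$\mathbb E\,\mathcal L(u+\sigma\zeta)\le\mathcal L^*+\varepsilon,\qquad \|u\|^2\le D\sigma^2.$$

The ratio $\|u\|^2/\sigma^2$ is the usual complexity term in Gaussian PAC-Bayes bounds.

**Assumption 3.2.** *$\mathcal L$ is convex and bounded below. At level $\varepsilon$ it has intrinsic dimension at most $K$ and sharpness at most $D$, where $K,D\ge1$.*

**Assumption 3.3.** *For some $\Lambda\ge4$, the numbers $d,K,D,R,\varepsilon,1/\varepsilon$ are at most $\Lambda$. For every $r$, each $\mathcal L^j$ is $\Lambda(1+r)$-Lipschitz on the ball of radius $r$.*

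Client losses need not be convex. The range $\Lambda$ enters only through logarithms.

**Proposition 3.4 (Relations).** *Let $\mathcal L$ be convex and bounded below, with $R>0$.*

*(a) Sharpness at most $D$, with $D\ge1$, implies intrinsic dimension $O(D)$ at the same level.*

*(b) If $\mathcal L$ is $C^2$, $\operatorname{tr}\nabla^2\mathcal L\le\tau$, and $W^*$ is a minimizer, then the sharpness is at most $\tau\|W^*\|^2/(2\varepsilon)$.*

*(c) Suppose the intrinsic dimension at level $\varepsilon$ is at most $K$. The sharpness at level $3\varepsilon$ is $O(K(1+\beta R^2/\varepsilon))$ if $\mathcal L$ is $\beta$-smooth, and $O(K(1+G^2R^2/\varepsilon^2))$ if it is $G$-Lipschitz.*

Let $m=1200K$, and draw $S\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries from the shared seed. For $s>0$, let $V$ be exponential with mean $2s^2$, independent of $\zeta$. For $x\in\mathbb R^m$ define
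$$\psi^j(x)=\mathbb E_{V,\zeta}\,\mathcal L^j\big(S(x+\sqrt V\zeta)\big),\qquad \psi=\frac1M\sum_j\psi^j-\mathcal L^*.$$

**Proposition 3.5 (Frozen Subspace).** *Let Assumptions 3.2 and 3.3 hold and $\Lambda^{-3}\le R\le\hat R\le2R$. Put $s=\hat R/(c_1\sqrt D\ln\Lambda)$ for a large absolute constant $c_1$. With probability at least $0.9$, $\|S\|\le10\sqrt\Lambda$ and some $x^\circ$ satisfies $\|x^\circ\|\le4\hat R$ and $\psi(x^\circ)\le1.2\varepsilon$.*

**Proposition 3.6 (Self-Bounded Curvature).** *Under the same assumptions, for every $S$ and $s$, the function $\psi$ is convex and $C^2$, and $\psi(x)\ge\mathcal L(Sx)-\mathcal L^*$. Moreover,*
$$\mathbb E\,\psi(x+\sqrt v\zeta)\le e^{v/(2s^2)}\psi(x),\qquad \operatorname{tr}\nabla^2\psi\le\frac{\psi}{s^2},\qquad \|\nabla\psi\|\le\frac\psi s.\tag{1}$$

These propositions are proved in Appendix B.

### 3.1 Application to Communication-Efficient FL

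**Round structure.** All clients participate, and each sends one scalar. The reconstruction vector in model space is $Sa^t$, which is never transmitted.

> **Algorithm 1** One epoch
>
> **Input:** start $x_0$; radius $\rho\ge s$; gap bound $\Delta$
>
> Set $\theta=\dfrac{s}{160\rho\sqrt{m+2}}$, $\ \alpha_t=(1-\theta)^{-t}$, $\ T=\min\{t:\alpha_t\ge16\}$
>
> Set $\gamma=\dfrac{s^2}{800\Delta}$, $\ \eta_t=\dfrac{\theta\alpha_{t+1}\rho^2}{\Delta}$, $\ z_0=0$
>
> **for** $t=0,\dots,T-1$:
>
> 1. All parties draw $a^t\sim\mathcal N(0,I_m)$ from the seed and set $y_t=(1-\theta)x_t+\theta z_t$.
> 2. Client $j$ sends $B^{t,j}=\langle\nabla\psi^j(y_t),a^t\rangle$.
> 3. The server broadcasts the average $\bar B^t$.
> 4. All parties set $U_t=\bar B^ta^t$, $\ x_{t+1}=y_t-\gamma U_t$, $\ z_{t+1}=z_t-\eta_tU_t$.
>
> **Return** $x_T$

**Outer loop.** For each power of two $\hat R\in[\Lambda^{-3},2\Lambda]$, take $\rho=4\hat R$ and $s$ as in Proposition 3.5. Start at $x=0$, with $\Delta$ a sufficiently large fixed power of $\Lambda$. Repeat the following *stage* until $\Delta\le1.9\varepsilon$:

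1. Run $\Theta(\log\Lambda)$ independent epochs from $x$.
2. Replace $x$ by the output with the lowest reported value of $\psi$.
3. Replace $\Delta$ by $1.6\varepsilon+\Delta/8$.

Finally, return the model with the lowest reported loss among $0$ and the resulting models $Sx$. Values are reported relative to their value at $0$, to accuracy $\varepsilon/20$. Appendix C.2 specifies the rounding of the other messages.

## 4 Convergence Analysis

**Lemma 4.1.** *Suppose $\|x^\circ\|\le\rho$ and $\psi(x_0),\psi(x^\circ)\le\Delta$. Suppose $U_t=\langle\nabla\psi(y_t),a^t\rangle a^t+e_t$, where $\|e_t\|\le\Delta/(100Ts)$ whenever $\psi(y_t)\le100\Delta$. Then, with probability at least $1/6$,*
$$\psi(x_T)\le\tfrac54\psi(x^\circ)+\tfrac18\Delta.$$

**Theorem 4.2.** *Let Assumptions 3.2 and 3.3 hold. Given $K,D,\varepsilon,\Lambda$, the protocol returns $\hat W$ with $\mathcal L(\hat W)\le\mathcal L^*+2\varepsilon$ with probability at least $2/3$. Each client sends and receives*
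$$O\big(\sqrt{KD}\,\log^5\Lambda\big)\ \text{bits}.$$

Table 1 follows from this theorem and Proposition 3.4. Appendix C contains the proofs.

## 5 Communication Lower Bound

A *protocol* may use shared and private randomness, any number of rounds, and unlimited local computation. Each client knows its entire loss. We charge only for the worst-case number of uplink bits.

The main step concerns independent, uniformly random orthogonal projections $P,Q$ of rank $n/4$ in $\mathbb R^n$, held by two clients. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $P+Q$.

**Lemma 5.1 (Deflation).** *If a protocol uses at most $B$ bits and outputs a subspace $\mathcal V$ of dimension at most $J<n$, then*
$$\mathbb E\max_{y\perp\mathcal V,\ \|y\|=1}y^\top(P+Q)y\ \ge\ \mathbb E\lambda_1-O\Big(\frac B{n^2}+\frac Jn\Big).$$

An *$(n,\kappa)$-instance* consists of two quadratic losses on $\mathbb R^n$ with $\|\nabla^2\mathcal L^j\|\le2$ and $\|\nabla\mathcal L^j(0)\|\le n^{20}$. Their average satisfies $\kappa^{-1}I\preceq\nabla^2\mathcal L\preceq I$ and has its minimizer in the unit ball. A *solver* returns, on every such instance, a point within $1/10$ of the minimizer with probability at least $2/3$.

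**Theorem 5.2.** *There is an absolute constant $\kappa_0$ with the following property. Fix $\xi>0$, and let $n$ be a sufficiently large multiple of $8$.*

*(a) For $\kappa_0\le\kappa\le n^{2/3-\xi}$, every solver uses $\Omega(n\sqrt\kappa/\log^3n)$ bits.*

*(b) If both client losses are also promised to be convex, then for $\kappa_0\le\kappa\le n^{4/3-\xi}$ every solver uses $\Omega(n\kappa^{1/4}/\log^3n)$ bits.*

**Corollary 5.3 (Geometric-Mean Law).** *Fix $\xi>0$. Let $K$ be sufficiently large, $K\le D\le K^{5/3-\xi}$, $d\ge K$, and $\Lambda=\max\{d,K^{20}\}$. Any protocol with the accuracy guarantee of Theorem 4.2 uses $\Omega(\sqrt{KD}/\log^3K)$ bits on some two-client instance. The minimax communication is therefore $\sqrt{KD}$, up to factors polylogarithmic in $d$.*

Appendix D contains the proofs.

## 6 Results and Discussion

**Structured vs. sketched updates.** Theorem 5.2 covers exact local minimization and trainable reconstruction vectors. In its range, every method sending $k$ fixed-precision coefficients per round needs $\tilde\Omega((d/k)\sqrt\kappa)$ rounds on some instance. A factor $d/k$ is thus unavoidable in the worst case. Theorem 4.2 shows how low intrinsic dimension reduces the total cost.

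**Training vs. describing a model.** A good model can be specified by $K$ coefficients and a seed. In the range of Corollary 5.3, finding one costs an additional factor $\sqrt{D/K}$ in the worst case.

**Limitations.** The law is minimax, and particular losses may be easier. The lower bound is not proved beyond $D=K^{5/3-\xi}$. Its tight form uses nonconvex client losses with a strongly convex average. For individually convex clients, we prove only the exponent $1/4$ in Theorem 5.2(b). The upper bound requires a convex global loss and full participation. It also uses many rounds and asks clients to approximate smoothing integrals.

## 7 Conclusion

For convex global losses, seeded random projections achieve communication equal to the geometric mean of intrinsic dimension and sharpness, up to logarithms. Over a polynomial range of these parameters, no protocol has a better worst-case order.

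## References

- S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
- Anonymous. Model-agnostic projection optimization for communication-efficient federated learning. Under review at ICLR 2027, 2026.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
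- F. Gressmann, Z. Eaton-Rosen, C. Luschi. Improving neural network training in low dimensional random bases. *NeurIPS*, 2020.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? *NeurIPS*, 2023.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.
- S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
- J. Lacotte, M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization. arXiv:2012.07054, 2020.
- B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks. *ICLR*, 2022.
- C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
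- A. Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, 2026.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
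- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- F. Yang. Sample canonical correlation coefficients of high-dimensional random vectors: Local law and Tracy–Widom limit. *Random Matrices Theory Appl.*, 2022.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

## A Standard Tools

**(T1) Gaussian concentration.** If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(\zeta)\le1$ and $\Pr(|f(\zeta)-\mathbb Ef(\zeta)|>t)\le2e^{-t^2/2}$. In particular, its mean and median differ by at most $1$.

**(T2) Convex functions** (Kwapień, 1994). If $f$ is convex and $f(\zeta)$ is integrable, then $\Pr(f(\zeta)\le\mathbb Ef(\zeta))\ge1/2$.

**(T3) Escape** (Gordon, 1988). Let $N$ be a set of unit vectors and $G$ a $d\times m$ standard Gaussian matrix. With probability at least $1-e^{-t^2/2}$,
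$$\inf_{g\in N}\|G^\top g\|\ge\sqrt{m-1}-\mathbb E\sup_{g\in N}\langle g,\zeta\rangle-t.$$

**(T4) Transport.** Let $O$ have Haar law on $SO(n)$ conditioned on a set of measure $p$. It can be coupled to a Haar matrix $\tilde O$ so that $\mathbb E\|O-\tilde O\|_F^2\le c\ln(1/p)/n$, with $c$ absolute. This follows from the log-Sobolev inequality on $SO(n)$ (Meckes, 2019) and the theorem of Otto & Villani (2000). For a fixed projection $P_0$, the map $O\mapsto OP_0O^\top$ is $2$-Lipschitz. Hence the same statement holds for uniformly random projections.

**(T5) Rigidity** (Yang, 2022). Let $r_1\ge r_2\ge\cdots$ be the squared cosines of the principal angles between two independent uniform $n/4$-dimensional subspaces of $\mathbb R^n$. Their limiting density is $\frac{2\sqrt{x(3/4-x)}}{\pi x(1-x)}$ on $[0,3/4]$. Fix $\xi>0$. For large $n$, with probability at least $1-1/n$, every $r_i$ with $i\le n/8$ is within $n^{-2/3+\xi}$ of its corresponding quantile.

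**(T6) Smallest singular value** (Sankar et al., 2006). A $J\times J$ standard Gaussian matrix satisfies $\Pr(\sigma_{\min}\le t)=O(t\sqrt J)$.

## B Proof of Propositions

### B.1 Width of the polar cone

Assume $R>0$. Let $c_0$ be the point of $C$ nearest to $0$, and put $\hat c=c_0/R$. Then $\langle\hat c,c\rangle\ge R$ for all $c\in C$. Define
$$h(g)=\sup_{c\in C}\langle g,c\rangle,\qquad f(v)=\sup\{\langle g,v\rangle:\|g\|\le1,\ h(g)\le0\},\qquad w=\mathbb Ef(\zeta).$$
The function $f$ is nonnegative, sublinear and $1$-Lipschitz, and it vanishes on $C$.

Let $g$ be a unit vector with $h(g)<\infty$, and write $h_+=\max\{h(g),0\}$. The vector $g'=g-(h_+/R)\hat c$ satisfies $h(g')\le0$. Therefore
$$\langle g,v\rangle\le(1+h_+/R)f(v)+(h_+/R)|\langle\hat c,v\rangle|.\tag{2}$$

**Lemma B.1.** *If the intrinsic dimension is at most $K$, then $w\le6\sqrt K$.*

*Proof.* We use the net argument from Milman's proof of Dvoretzky's theorem. Let $G$ be a $d\times K$ standard Gaussian matrix and $t=3\sqrt K$. Take a $1/4$-net of the unit sphere of $\mathbb R^K$ with at most $9^K$ points. By (T1), with probability at least $0.8$, every net point $b$ satisfies $|f(Gb)-w|\le t$.

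On this event, sublinearity shows that $F=\max_{\|b\|=1}f(Gb)$ satisfies $F\le w+t+F/4$. Hence
$$\min_{\|b\|=1}f(Gb)\ge w-t-F/4\ge(2w-4t)/3.$$
With probability at least $1/2$ the range of $G$ meets $C$, and then this minimum is zero. The two events intersect, so $w\le2t$. ∎

### B.2 Proof of Proposition 3.4

(a) By (T2), $u+\sigma\zeta\in C$ with probability at least $1/2$. On that event $f(\zeta)\le\|u\|/\sigma$, so (T1) gives $w\le\sqrt D+1$. If a subspace misses $C$, separation gives a unit vector $g$ orthogonal to it with $h(g)\le0$. By (T3), this has probability below $1/2$ for the span of $O(D)$ Gaussian vectors.

(b) The heat equation gives $\mathbb E\mathcal L(W^*+\sigma\zeta)\le\mathcal L^*+\sigma^2\tau/2$. Take $\sigma^2=2\varepsilon/\tau$.

(c) We have $\operatorname{dist}(v,C)=\sup_{\|g\|=1}(\langle g,v\rangle-h(g))_+$, and $h(g)\ge-R$ for unit $g$. By (2), therefore, $\operatorname{dist}(v,C)\le2R$ whenever $f(v)+|\langle\hat c,v\rangle|\le R$.

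Put $t=R/(14\sqrt K)$. By Lemma B.1 and Markov's inequality, $v=t\zeta$ meets this condition with probability at least $1/2$. Then (T1) gives $\mathbb E\operatorname{dist}^2(t\zeta,C)\le5R^2$. For $\lambda\in(0,1]$, convexity yields
$$\mathbb E\operatorname{dist}^2\big((1-\lambda)c_0+\lambda t\zeta,\ C\big)\le5\lambda^2R^2.$$

In the smooth case, $\|\nabla\mathcal L\|^2\le2\beta\varepsilon$ on $C$, so $\mathcal L-\mathcal L^*\le2\varepsilon+\beta\operatorname{dist}^2(\cdot,C)$. Take $\lambda^2=\min\{1,\varepsilon/(5\beta R^2)\}$. In the Lipschitz case, take $\lambda=\min\{1,\varepsilon/(2GR)\}$. In both cases the expected excess loss is at most $3\varepsilon$, and the sharpness is at most $R^2/(\lambda t)^2=196K/\lambda^2$. ∎

### B.3 Proof of Proposition 3.5

*Step 1 (a nearby flat point).* Let $(u,\sigma)$ witness the sharpness. Jensen's inequality gives $u\in C$, so $\lambda=R/\|u\|\le1$. Replace $(u,\sigma)$ by $((1-\lambda)c_0+\lambda u,\lambda\sigma)$. Convexity preserves the bound on the expected loss, and that expectation is nondecreasing in the noise level. We may thus assume $u\in C$, $\|u\|\le2R$, and
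$$\mathbb E\mathcal L(u+\varsigma\zeta)\le\mathcal L^*+\varepsilon\qquad\text{for all }\varsigma\le R/\sqrt D.\tag{3}$$

*Step 2 (hitting with bounded coefficients).* Let $C'=\frac{199}{200}C+\frac1{200}u$, which contains $u$. Suppose $\{Sx:\|x\|\le4R\}$ misses $C'$. Strict separation gives a unit vector $g$ with
$$-2R\le\sup_{c\in C'}\langle g,c\rangle<-4R\|S^\top g\|.$$
It follows that $\|S^\top g\|<1/2$ and $h(g)\le2R/199\le R$.

By (2) and Lemma B.1, the set $N=\{g:\|g\|=1,\ h(g)\le R\}$ satisfies $\mathbb E\sup_N\langle g,\zeta\rangle\le13\sqrt K$. By (T3) with $t=3$ and $m=1200K$, no such $g$ exists with probability at least $0.98$. On that event, choose $x^\circ$ with $\|x^\circ\|\le4R$ and $Sx^\circ\in C'$.

*Step 3 (flatness).* Convexity gives $\psi(x^\circ)\le\varepsilon+Y/200$, where
$$Y=\mathbb E_{V,\zeta}\,\mathcal L(u+200\sqrt V S\zeta)-\mathcal L^*\ge0.$$
Given $V$ and $\zeta$, the perturbation is an isotropic Gaussian over the choice of $S$. Its standard deviation is $\varsigma=200\sqrt{V/m}\,\|\zeta\|$.

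The event $\varsigma>R/\sqrt D$ requires either $V/(2s^2)$ or $\|\zeta\|^2/m$ to exceed $c_1\ln\Lambda/600$. Its probability is therefore at most $3\Lambda^{-c_1/2400}$. By Assumption 3.3, the conditional expected excess loss is always at most $\Lambda^{O(1)}(1+\varsigma^2)$. Cauchy–Schwarz and (3) now give $\mathbb EY\le2\varepsilon$ for large $c_1$.

Thus $Y\le40\varepsilon$ with probability at least $0.95$. Finally, $\mathbb E\|S\|_F^2=d\le\Lambda$, so $\|S\|\le10\sqrt\Lambda$ with probability at least $0.99$. A union bound completes the proof. ∎

### B.4 Proof of Proposition 3.6

Let $\varphi(x)=\mathcal L(Sx)-\mathcal L^*\ge0$ and $\varphi_v(x)=\mathbb E\varphi(x+\sqrt v\zeta)$. Then $\psi=\int_0^\infty e^{-t}\varphi_{2s^2t}\,dt$. It is convex, and $\psi\ge\varphi$ by Jensen's inequality.

The Hessian $\nabla^2\varphi_v(x)=v^{-1/2}\mathbb E[\nabla\varphi(x+\sqrt v\zeta)\zeta^\top]$ is integrable at $v=0$. By dominated convergence, $\psi$ is $C^2$ with derivatives of polynomial growth.

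Since Gaussian variances add,
$$\mathbb E\psi(x+\sqrt v\zeta)=e^{v/(2s^2)}\int_{v/(2s^2)}^\infty e^{-t}\varphi_{2s^2t}(x)\,dt\le e^{v/(2s^2)}\psi(x).$$
Differentiating at $v=0$ gives the trace bound. Convexity then gives $\nabla^2\psi\preceq(\psi/s^2)I$.

For a unit vector $e$ and $r\ge0$, comparison with the equation $q''=q/s^2$ gives
$$0\le\psi(x+re)\le\psi(x)\cosh(r/s)+s\langle\nabla\psi(x),e\rangle\sinh(r/s).\tag{4}$$
Letting $r\to\infty$ proves $\|\nabla\psi\|\le\psi/s$. In particular,
$$\psi(x+v)\le e^{\|v\|/s}\psi(x).\tag{5}$$
∎

## C Convergence Analysis Proof

### C.1 Proof of Lemma 4.1

Define the nonnegative potential
$$\Phi_t=\frac{\alpha_t\psi(x_t)}\Delta+\frac{\|z_t-x^\circ\|^2}{2\rho^2}.$$
We have $\Phi_0\le3/2$ and $16\le\alpha_T\le32$. In Steps 1–4, condition on the history before round $t$ and assume $\Phi_t\le50$. Put $g=\nabla\psi(y_t)$. Let $x',z',\Phi'$ be the next values computed with $e_t=0$.

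*Step 1 (query point).* We have $\psi(x_t)\le50\Delta$ and $\|z_t-x^\circ\|\le10\rho$. Write
$$y_t=(1-\theta)\Big(x_t+\frac\theta{1-\theta}(z_t-x^\circ)\Big)+\theta x^\circ.$$
The inner displacement has norm at most $20\theta\rho\le s/8$. Convexity and (5) give $\psi(y_t)\le100\Delta$. Consequently $\iota:=\gamma\|g\|/s\le1/8$.

*Step 2 (descent).* The case $g=0$ is trivial. Otherwise write $a^t=p\,g/\|g\|+a_\perp$, where $p\sim\mathcal N(0,1)$ is independent of $a_\perp$. Then
$$x'=y_t-\gamma p^2g-\gamma p\|g\|a_\perp.$$
The covariance of $a_\perp$ is at most $I$. Jensen's inequality, (1) and (4) give
$$\mathbb E[\psi(x')\mid p]\le e^{\iota^2p^2/2}\big(\psi(y_t)\cosh(\iota p^2)-\gamma p^2\|g\|^2\big).$$
For $\iota\le1/8$,
$$\mathbb E\big[e^{\iota^2p^2/2}\cosh(\iota p^2)\big]=\tfrac12\sum_\pm(1-\iota^2\pm2\iota)^{-1/2}\le1+3\iota^2.$$
Since $3\iota^2\psi(y_t)\le\frac38\gamma\|g\|^2$, we obtain $\mathbb E\psi(x')\le\psi(y_t)-\frac\gamma2\|g\|^2$.

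*Step 3 (acceleration).* Convexity gives
$$\psi(y_t)\le(1-\theta)\psi(x_t)+\theta\psi(x^\circ)+\theta\langle g,z_t-x^\circ\rangle.$$
Gaussian moments give
$$\mathbb E\|z'-x^\circ\|^2=\|z_t-x^\circ\|^2-2\eta_t\langle g,z_t-x^\circ\rangle+\eta_t^2(m+2)\|g\|^2.$$
In $\mathbb E\Phi'$ the inner products cancel. The coefficient of $\|g\|^2$ is nonpositive because $\theta^2\alpha_{t+1}\rho^2(m+2)\le\gamma\Delta$. Hence
$$\mathbb E\Phi'\le\Phi_t+(\alpha_{t+1}-\alpha_t)\psi(x^\circ)/\Delta.$$

*Step 4 (errors).* Put $\nu=1/(100T)$. By Step 1 and the hypothesis, $\gamma\|e_t\|/s\le\nu/800$ and $\eta_t\|e_t\|/\rho\le\nu/5$. Young's inequality and (5) give $\Phi_{t+1}\le(1+\nu)\Phi'+\nu$.

*Step 5 (stopping).* Let $t_*$ be the first time at which $\Phi_t>50$, or $T$ if there is none. Iterating Steps 3 and 4 for the stopped process yields
$$\mathbb E\Phi_{t_*}\le\bar\Phi:=1.02\big(1.51+\alpha_T\psi(x^\circ)/\Delta\big).$$
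By Markov's inequality, $\Phi_{t_*}\le1.2\bar\Phi<50$ with probability at least $1/6$. On this event $t_*=T$, and
$$\psi(x_T)\le1.2\bar\Phi\Delta/\alpha_T\le\tfrac54\psi(x^\circ)+\tfrac18\Delta.$$
∎

### C.2 Proof of Theorem 4.2

*Communication.* An epoch has $T=O(1/\theta)=O(\sqrt{KD}\log\Lambda)$ rounds. There are $O(\log\Lambda)$ guesses, stages per guess, and epochs per stage. The total number of rounds is $N=O(\sqrt{KD}\log^4\Lambda)$.

Put $A=10\sqrt{mN}$. The parties abort if $\|S\|>10\sqrt\Lambda$ or if some $\|a^t\|>A$. The latter event has probability at most $0.01$.

Clients and server round each $B^{t,j}$ and $\bar B^t$ to the nearest multiple of $\Delta/(100TsA)$. The server also clips $\bar B^t$ to magnitude $101A\Delta/s$. If $\psi(y_t)\le100\Delta$, then (1) shows that clipping is inactive, and the error condition of Lemma 4.1 holds.

Clipping keeps every iterate within $\Lambda^{O(1)}$ of the origin. By Assumption 3.3, every message therefore has $O(\log\Lambda)$ bits.

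*Accuracy.* If $R<\Lambda^{-3}$, the candidate $0$ has excess loss at most $1.5\varepsilon$. Otherwise some guess satisfies $R\le\hat R\le2R$. Condition on the event of Proposition 3.5 for that guess. Analyze the run that continues with $e_t=0$ whenever $\|a^t\|>A$. It differs from the actual run with probability at most $0.01$.

Initially $\psi(0)\le\Delta$, and $\Delta\ge1.6\varepsilon\ge\psi(x^\circ)$ throughout. Suppose $\psi(x)\le\Delta$ at the start of a stage. By Lemma 4.1, each epoch reaches $1.5\varepsilon+\Delta/8$ with probability at least $1/6$. Selection loses at most $0.1\varepsilon$, so one successful epoch preserves the invariant $\psi(x)\le\Delta$. With a large enough constant in the number of epochs, all stages succeed with probability at least $0.99$.

Some final candidate then has excess loss at most $1.9\varepsilon$. The last selection loses at most $0.1\varepsilon$, and the total failure probability is below $1/3$. ∎

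## D Lower Bound Proof

### D.1 Proof of Lemma 5.1

Fix all the randomness of the protocol. It suffices to prove the bound for the resulting deterministic protocol.

*Step 1 (coupling).* Let $\Pi$ be the transcript. The inputs producing a given transcript form a product set $\mathcal A_1\times\mathcal A_2$. Given $\Pi$, the projections $P,Q$ are therefore independent and uniform on these two sets. If the sets have measures $p_1,p_2$, then $\mathbb E\ln\frac1{p_1p_2}$ is the entropy of $\Pi$, which is at most $B\ln2$.

Given $\Pi$, apply (T4) independently to the two clients. This produces conditionally independent pairs $(P,\tilde P)$ and $(Q,\tilde Q)$ in which $\tilde P,\tilde Q$ are uniform. In particular, $\tilde P,\tilde Q,\Pi$ are mutually independent. With $E_1=P-\tilde P$ and $E_2=Q-\tilde Q$,
$$\mathbb E\|E_1\|_F^2+\mathbb E\|E_2\|_F^2=O(B/n).\tag{6}$$

*Step 2 (cancellation).* Let $x$ be a top unit eigenvector of $\tilde P+\tilde Q$. Its eigenvalue $\tilde\lambda\le2$ is almost surely simple.

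Given $(\Pi,P,\tilde P)$, the projection $\tilde Q$ is still uniform. Thus the conditional mean of $xx^\top$ commutes with every orthogonal matrix that commutes with $\tilde P$. It follows that
$$\mathbb E[xx^\top\mid\Pi,P,\tilde P]=a\tilde P+b(I-\tilde P).$$
This matrix is positive semidefinite with trace one, so $0\le a,b\le4/n$.

Since $P$ and $\tilde P$ are projections of equal rank,
$$\operatorname{tr}E_1=0,\qquad \operatorname{tr}(\tilde PE_1)=-\tfrac12\|E_1\|_F^2.$$
Consequently, even the term linear in $E_1$ has an expectation of second order:
$$|\mathbb E\,x^\top E_1x|\le\frac2n\mathbb E\|E_1\|_F^2,\qquad \mathbb E\|E_1x\|^2\le\frac4n\mathbb E\|E_1\|_F^2.$$
The same bounds hold for $E_2$. For $E=E_1+E_2$, (6) gives
$$|\mathbb E\,x^\top Ex|+\mathbb E\|Ex\|^2=O(B/n^2).\tag{7}$$

*Step 3 (test vector).* Let $v$ be the orthogonal projection of $x$ onto $\mathcal V$, and put $y=x-v$. The line through $x$ is uniform and independent of $\Pi$, so $\mathbb E\|v\|^2\le J/n$.

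Using $P+Q\succeq0$ and $(P+Q)x=\tilde\lambda x+Ex$, we obtain
$$y^\top(P+Q)y\ge x^\top(P+Q)x-2v^\top(P+Q)x\ge\tilde\lambda+x^\top Ex-\|Ex\|^2-5\|v\|^2.$$
Since $y\perp\mathcal V$ and $\|y\|\le1$, the maximum in the lemma is at least $y^\top(P+Q)y$. Take expectations and use (7) and $\mathbb E\tilde\lambda=\mathbb E\lambda_1$. ∎

### D.2 Proof of Theorem 5.2

We first prove (a). Suppose a solver uses $b$ bits. On inputs outside its promise, stop it after $b$ bits. Put $\mu=2/\kappa$ and $\lambda_+=1+\sqrt3/2$.

*Step 1 (spectrum).* For $i\le n/4$ we have $\lambda_i=1+\sqrt{r_i}$, with $r_i$ as in (T5). The density there vanishes like a square root at $3/4$. Apply (T5) with $\xi/4$, and take $J=\lceil c_2n\mu^{3/2}\rceil$ for a large absolute constant $c_2$. If $\kappa_0$ is large, then $J+1\le n/8$. With probability at least $1-1/n$,
$$|\lambda_1-\lambda_+|\le\mu,\qquad\lambda_{J+1}\le\lambda_+-8\mu.\tag{8}$$

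Set $\omega=\lambda_++2\mu\le2$ and $H=\omega I-P-Q$. Under (8), $\mu I\preceq H\preceq2I$, and all but $J$ eigenvalues of $H$ are at least $10\mu$.

*Step 2 (linear systems).* For a public vector $v$, the clients can form
$$\mathcal L^1(x)=\tfrac12x^\top(\tfrac\omega2I-P)x-\tfrac12v^\top x,\qquad \mathcal L^2(x)=\tfrac12x^\top(\tfrac\omega2I-Q)x-\tfrac12v^\top x.$$
Their average has Hessian $H/2$ and minimizer $H^{-1}v$.

Suppose a public point $x_0$ is within $r$ of this minimizer. The losses $x\mapsto\mathcal L^j(x_0+rx)/r^2$ form an $(n,\kappa)$-instance, provided $\|x_0\|,\|v\|=O(n)$ and $r\ge n^{-17}$. Run the solver $O(\log n)$ times, and select an output within $1/5$ of more than half of the outputs. With probability at least $1-n^{-3}$, most outputs are correct, and the selected one is within $3/10$ of the minimizer. This lets us halve $r$.

Starting from $x_0=0$ and $r=4n$, the parties can therefore find any solution of norm at most $2n$ to accuracy $n^{-16}$. This uses $O(b\log^2n)$ bits.

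*Step 3 (subspace iteration).* Draw a public $n\times J$ standard Gaussian matrix $G$. Let the columns of $U$ be the top $J$ eigenvectors of $P+Q$. By (T1) and (T6), with probability $1-O(1/n)$,
$$\|G\|\le n,\qquad \sigma_{\min}(G^\top U)\ge n^{-2}.$$

Put $\Gamma=\mu H^{-1}$ and $q=\lceil4\log_2n\rceil$. Apply Step 2 successively $q$ times to each column of $G$. Since $\|\Gamma\|\le1$, the errors at most add. The result $Y$ satisfies
$$\|Y-\Gamma^qG\|\le\sqrt J\,q\,n^{-16}\le10^{-q}.$$
The total cost is $B=O(Jb\log^3n)$, and the total failure probability is $O(1/n)$. Output the column space $\mathcal V$ of $Y$.

Let $y\perp\mathcal V$ be a unit vector, so that $\|G^\top\Gamma^qy\|\le10^{-q}$. The component of $\Gamma^qy$ orthogonal to the columns of $U$ has norm at most $10^{-q}$. The remaining component therefore has norm at most $n^2(1+n)10^{-q}$. Hence $\|\Gamma^qy\|\le n^410^{-q}\le5^{-q}$.

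Jensen's inequality, applied to the spectral measure of $H$ at $y$, gives $\|\Gamma^qy\|\ge(\mu/y^\top Hy)^q$. Thus $y^\top Hy\ge5\mu$, or equivalently
$$y^\top(P+Q)y\le\lambda_+-3\mu.\tag{9}$$

*Step 4 (comparison).* We always have $0\preceq P+Q\preceq2I$. Combining (8), (9) and Lemma 5.1 gives
$$2\mu\le O\Big(\frac B{n^2}+\frac Jn+\frac1n\Big).$$
The last two terms are $O(\mu^{3/2})$, and can be absorbed when $\kappa_0$ is large. Hence $B=\Omega(n^2\mu)$, and
$$b=\Omega\Big(\frac{n^2\mu}{J\log^3n}\Big)=\Omega\Big(\frac n{\sqrt\mu\,\log^3n}\Big).\tag{10}$$
This proves (a).

For (b), take projections in dimension $n/2$ and put $\mu=\sqrt{128/\kappa}$. In Step 2, use the convex losses
$$\mathcal L^1(x,z)=\tfrac18\|(\omega I-P)x-z-v\|^2,\qquad\mathcal L^2(x,z)=\tfrac18\|Qx-z\|^2.$$
Their common minimizer is $(H^{-1}v,QH^{-1}v)$. The average Hessian is $N^\top N/8$, where $N(x,z)=((\omega I-P)x-z,\ Qx-z)$.

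We have $\|N\|^2\le7$. Subtracting the two components of $N(x,z)$ gives $Hx$, from which $\|N^{-1}\|\le4/\mu$. The average Hessian thus lies between $\kappa^{-1}I$ and $I$. The rest of the proof is unchanged, and (10) gives (b). ∎

### D.3 Proof of Corollary 5.3

Let $n=8\lfloor cK\rfloor$ for a small absolute constant $c$. Put $\kappa=D/(200n)$ and $\varepsilon=1/(400\kappa)$. For large $K$ we have $\kappa_0\le\kappa\le n^{2/3-\xi/2}$.

Extend an $(n,\kappa)$-instance to $\mathbb R^d$ by ignoring the additional coordinates. The span of $n$ Gaussian vectors almost surely projects onto all of $\mathbb R^n$, so the intrinsic dimension is at most $n\le K$. By Proposition 3.4(b), the sharpness is at most $n/(2\varepsilon)=D$; the proof of that part does not use $R>0$. Assumption 3.3 also holds.

By strong convexity, a point with excess loss at most $2\varepsilon$ has its first $n$ coordinates within $\sqrt{4\varepsilon\kappa}=1/10$ of the minimizer. The assumed protocol is therefore a solver. Theorem 5.2(a) shows that it uses
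$$\Omega\big(n\sqrt\kappa/\log^3n\big)=\Omega\big(\sqrt{KD}/\log^3K\big)$$
bits. Theorem 4.2 supplies the matching upper bound. ∎
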